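# A One-Sided Burke Theorem: Bounding Stalls on CDN Paths with New-Better-than-Used Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a video is only partly cached, its remaining segments cross several queues in series. The FastTrack model of Alabbasi et al. handles this path by asserting that a link with shifted-exponential service has Poisson output. The assertion is false for a positive shift, and we ask whether a Poisson replacement at least errs on the safe side. We consider a stable series of first-come-first-served links, Poisson requests of bounded random length, and independent segment service times that are new better than used (NBU) at every link but the last. We prove that if each link starts independently in the equilibrium it would have in isolation, then the lateness of a video decreases stochastically with its request time and converges to its steady-state law. That law is stochastically dominated by a sum of independent terms: the lateness on an idle path, one Pollaczek–Khinchine waiting time per link, and an explicit correction for multi-segment requests. This bounds the stall duration tail probability. The sum has the same exponential decay rate as the true lateness, and it is exact for single segments with exponential service. For single-segment requests and service laws with densities, the bound extends to renewal arrivals with new-worse-than-used gaps, and it reverses when the two aging classes are exchanged.

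## I. Introduction

A content distribution network (CDN) often stores only the beginning of a video near the viewer. The rest is fetched from an origin server while the beginning plays, and playback stalls if a segment comes late. Alabbasi et al. [1] model this system and optimize its stall duration tail probability (SDTP). Their measurements support a shifted-exponential law for the time that a link needs to send one segment.

The difficult part of their model is the path from origin to cache to edge router, a tandem queue with batch arrivals. Lemma 1 of [1] states that the input of the second link is Poisson, and that link is then given the waiting time of an isolated queue. The lemma fails for every positive shift, because consecutive departures are separated by at least the shift.

An operator, however, needs only an inequality. This suggests the question studied here: *if each link is treated as an independent queue fed directly by the requests, can stalls be underestimated?* Smoothing by the first link does not settle it. The delays at successive links are dependent, and a stall involves the download times of all segments.

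We show that the answer is no for NBU service, provided that the replacement is made in the right way. The NBU class contains the shifted exponentials, the constants and all laws with increasing failure rate. Our method keeps the departures of a link after a time $s$, replaces the earlier ones by an independent copy of the request stream, and then moves $s$. For an M/M/1 queue observed before a tagged arrival, Burke's theorem says that nothing changes. For NBU service, the probability of meeting any list of deadlines is monotone in $s$.

Under the assumptions of Section III, our contributions are the following.

- We prove this monotonicity for one NBU link and any bounded request-length law. We also show that NBU is necessary for it to hold at all loads with single-segment requests (Theorem 1).
- For any number of links, all but the last NBU, the product of the isolated equilibria gives upper bounds that decrease to the true lateness law. All of them lie below an explicit sum of independent variables (Theorem 2).
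- For single-segment renewal requests and service laws with densities, we obtain an upper or a lower bound when gaps and service times lie in opposite aging classes (Theorem 3).
- We derive an SDTP bound for the system of [1] without assuming Poisson output (Theorem 4).

Section II reviews earlier work and Section III gives the model. Section IV compares download times, and Section V bounds the SDTP. Section VI examines tightness and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

For single Poisson arrivals and exponential service, departures are Poisson [2], queue lengths have product form [3], and successive sojourn times are independent [4]. Finch [5] showed that the output property is special to exponential service. Our results are one-sided versions of the three classical identities.

Niu [6] compared tandems under a variability order on service times. This allows regular servers to be replaced by exponential ones, but the replacement generally changes the tail decay rate. For a constant first server, Niu [7] bounded the mean wait at the second. Cao, Hu and Wang [8] recently proved his conjecture that this mean is nonincreasing in the constant. Miyazawa and Taylor [9] obtained product-form bounds for Markovian batch networks by adding arrivals. The idea that packet flows remain "better than Poisson" appears in [10]. We keep the actual service laws and compare whole end-to-end distributions.

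For light-tailed tandems, Ganesh [11] found the decay rate of the delay, and Foss [12] studied exact asymptotics. Network calculus gives non-asymptotic bounds through union bounds [13] and martingales [14]. The closest result known to us is that of Ciucu and Mehri [15]. They construct polynomial-exponential upper bounds from an integral inequality and work them out explicitly for GI/M/1 → ·/M/1. They need no aging assumption. With one, we obtain a dominating law for any number of links, with no coefficients to construct, and we cover pipelined batches and lower bounds. Fan et al. [16] refine single-queue bounds by iterating a computed supersolution. In that language, Theorem 2 says that the product form is already a supersolution for the tandem.

Our interpolation is a Lindeberg replacement. Comparing a process seen from one of its points with its stationary version is familiar from the Stein–Chen method [17]. Opposite aging classes have been used for single-queue comparisons, for instance by Abramov [18]. Standard facts on stationary queues are taken from [19].

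## III. System Model

### A. Target System

In [1], each request is assigned at random to a cache server, to a stream for its cached prefix, and to a pair of streams in series for its other segments. We fix one such origin path and allow it to have $K$ links, so that [1] is the case $K=2$.

Requests reach the path as a Poisson process of rate $\lambda>0$. Their numbers of segments are independent copies of a bounded integer variable $n\ge1$. We call the resulting sequence of segment arrival times the *request stream*. Put $w(i)=\Pr(n>i)$ for $i\ge0$, and $w(i)=0$ for $i<0$.

Each link has an unlimited buffer, serves segments in order, and forwards each one on completion. No other traffic enters the path. Service times are positive, mutually independent and independent of the requests. At link $h$ they are distributed as $X_h$, and $\rho_h=\lambda\,\mathbb En\,\mathbb EX_h<1$.

### B. Queuing Model and Stall Duration

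A tagged request arrives at time $0$ in steady state, with segments $1,\dots,\ell$. Earlier segments are numbered $0,-1,\dots$. Let $C_{j,0}$ be the request time of segment $j$. It leaves link $h$ at
$$C_{j,h}=\sup_{i\le j}\big(C_{i,h-1}+X_{i,h}+\dots+X_{j,h}\big).\tag{1}$$
A segment plays for $\tau$ seconds. The *lateness* of the request is
$$Z=\max_{1\le g\le\ell}\big(C_{g,K}-(g-1)\tau\big).$$
For $\ell=1$ this is the end-to-end sojourn time. We write $C^\circ_{g,h}$ and $Z^\circ$ for the same quantities when there are no earlier segments.

The $c$ cached segments use a separate stable link of the same kind, with its own independent service times. Some of its requests also use the origin path. Let $Z^e$ be the lateness on that link, with $Z^e=-\infty$ if $c=0$. For start-up delay $d_s$, the playback recursion of [1] gives the stall duration
$$\Gamma=\max\{0,\ Z^e-d_s,\ Z-d_s-c\tau\}.\tag{2}$$

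### C. Isolated Links and Aging Classes

Link $h$ *in isolation* is the stationary M$^X$/G/1 queue fed directly by the request stream. Let $Q_h$ be its number of segments and $W_h$ its workload. With $M_h(t)=\mathbb Ee^{tX_h}$, the Pollaczek–Khinchine formula reads
$$\mathbb Ee^{tW_h}=\frac{(1-\rho_h)t}{t-\lambda(\mathbb E[M_h(t)^n]-1)}\tag{3}$$
for those $t>0$ at which the denominator is positive.

We write $U\le_{st}U'$ if $\Pr(U>x)\le\Pr(U'>x)$ for all $x$. A variable $X\ge0$ is NBU if
$$\Pr(X>a+b)\le\Pr(X>a)\Pr(X>b)\qquad(a,b\ge0).$$
It is new worse than used (NWU) if the reverse inequality holds.

Finally, define an integer variable $n^*\ge1$ by
$$\Pr(n^*>k)=\max_{r:\,w(r)>0}\frac{w(r+k)}{w(r)},\qquad k\ge0.$$
It stochastically dominates the remaining length of a partly served request. It never exceeds the largest value of $n$, and it has the law of $n$ when $n$ is constant. Let $H_h$ be the sum of $n^*-1$ independent copies of $X_h$, independent of $n^*$. Thus $H_h=0$ when $n\equiv1$.

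## IV. Download Times of the Segments

### A. Deadlines and Cuts

A *deadline event* for a sequence of times $(x_j)$ has the form $\{x_j\le y_j\text{ for all }j\}$, with $y_j\in[-\infty,\infty]$. For example, $\{Z\le z\}$ is a deadline event for the output of link $K$.

List a sequence latest first, as $x_0\ge x_1\ge\cdots$, tending to $-\infty$. Let $-A_0\ge-A_1\ge\cdots$ be an independent copy of the request stream on $(-\infty,0)$. If exactly $R$ entries exceed $s$, the sequence *cut at $s$* is
$$(x_0,\dots,x_{R-1},\ s-A_0,\ s-A_1,\dots).$$

**Lemma 1.** *Fix the service times and the copy $(A_i)$. The preimage of a deadline event under a link, or under a cut at a fixed time, is a deadline event.*

*Proof.* For a link this follows from (1). For a cut, consider a deadline $y$ on entry $k$. If $y\ge s$, it is met exactly when $x_k\le y$. If $y<s$, let $i=\inf\{i':s-A_{i'}\le y\}$. The deadline is then met exactly when $R\le k-i$. This means $x_{k-i}\le s$ if $i\le k$, and is impossible otherwise. ∎

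### B. Download Times on One Link

Consider one link in isolation and drop the index $h$. Let $D_0>D_1>\cdots$ be the departure times of the segments requested before time $0$, and put
$$R(s)=\#\{k:D_k>s\},\qquad V=\max(D_0,0).$$
Thus $V$ has the law of $W$. A probe segment arrives at time $0$, has service time $X_*$, and leaves at $T=V+X_*$. Let $\Theta=T+H$, with $H$ independent of the queue.

**Lemma 2.** *For every $r\ge0$, the law of $D_r$ has a density $g_r$ on $(0,\infty)$, and*
$$g_r(s)\le\lambda\,\mathbb E\big[w(r-R(s));\ s<\Theta\big].$$
*Equality holds if $n\equiv1$.*

*Proof.* See Appendix A. ∎

For $s\in[-\infty,\infty]$, let $D^s$ be the sequence $D$ cut at $\min(s,\Theta)$. In particular, $D^{-\infty}=D$ and $D^{\infty}_k=\Theta-A_k$. Given deadlines $y_*,y_0,y_1,\dots$, put
$$P(s)=\Pr\big(T\le y_*,\ D^s_k\le y_k\text{ for all }k\ge0\big).$$

**Theorem 1 (one-sided Burke theorem).**

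*(a) If $X$ is NBU, then $P$ is nonincreasing on $[-\infty,\infty]$ for all deadlines.*

*(b) If $n\equiv1$ and $X$ is NWU, then $P$ is nondecreasing for all deadlines.*

*(c) If $n\equiv1$ and $P$ is nonincreasing for all deadlines and all sufficiently small $\lambda$, then $X$ is NBU.*

*Proof.* See Appendix B. ∎

Moving the cut exchanges real departures for points of the independent stream. Level crossing and Lemma 2 compare the rates of the two kinds of points. A real departure is followed by a fresh service, whereas an independent point may fall inside a service already under way. The NBU property compares these two futures.

### C. Download Times on the Whole Path

Let $Z_u^-$ be the lateness when the path starts empty at time $-u$. Let $Z_u^+$ be the lateness when it starts at time $-u$ in *product form*. By this we mean that the link states, including the residual service times, are drawn independently from their isolated equilibria. Define
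$$\overline Z=Z^\circ+\sum_{h=1}^KW_h+\sum_{h=1}^{K-1}H_h,\tag{4}$$
with all summands independent.

**Theorem 2.** *Suppose that $X_1,\dots,X_{K-1}$ are NBU.*

*(a) For $0\le u\le u'$,*
$$Z_u^-\le_{st}Z_{u'}^-\le_{st}Z\le_{st}Z_{u'}^+\le_{st}Z_u^+\le_{st}\overline Z.$$
*Both $Z_u^-$ and $Z_u^+$ converge to $Z$ in total variation as $u\to\infty$.*

*(b) The steady-state number of segments on the path is stochastically at most $Q_1+\dots+Q_K$, with independent summands.*

*If instead $n\equiv1$, $\ell=1$ and $X_1,\dots,X_{K-1}$ are NWU, then (b) and the last three inequalities in (a) are reversed.*

*Proof.* See Appendix C. ∎

### D. Renewal Requests

For single segments, the requests need not be Poisson.

**Theorem 3.** *Let $n\equiv1$ and $\ell=1$. Let the gaps between requests be independent copies of $I$, where $\max_h\mathbb EX_h<\mathbb EI<\infty$, and let $X_1,\dots,X_{K-1}$ have densities. Let $Z$ be the stationary sojourn time of a request. Let $T_1,\dots,T_K$ be independent, with $T_h$ distributed as the stationary sojourn time in the GI/G/1 queue with gaps $I$ and service $X_h$.*

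*If $I$ is NWU and $X_1,\dots,X_{K-1}$ are NBU, then*
$$Z\le_{st}T_1+\dots+T_K.$$
*If $I$ is NBU and $X_1,\dots,X_{K-1}$ are NWU, the inequality is reversed.*

*Proof.* See Appendix D. ∎

For example, take periodic or Erlang requests and exponential links. Each $T_h$ is then exponential, so Theorem 3 gives an explicit polynomial-exponential *lower* bound on the delay tail for every $K$.

## V. Stall Duration Tail Probability

We return to Poisson requests. The cached stream and the origin path share requests, so they are dependent. The next lemma, a standard association argument, shows that ignoring this dependence is also safe.

**Lemma 3.** *For all $x$ and $z$, $\Pr(Z^e\le x,\ Z\le z)\ge\Pr(Z^e\le x)\Pr(Z\le z)$.*

*Proof.* Mark each earlier request with its video, its route and all its service times, and condition on the tagged service times. By (1), adding a request cannot decrease $Z$ or $Z^e$. The Harris–FKG inequality [20, Thm. 20.4] says that bounded increasing functions of a Poisson process are nonnegatively correlated. This gives the claim conditionally. The tagged service times on the two routes are independent, so averaging over them preserves the product. ∎

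**Lemma 4.** *If $0<t\le v$ and $M_h(v)<e^{v\tau}$ for all $h$, then for every $\ell$,*
$$\mathbb Ee^{tZ^\circ}\le\prod_{h=1}^K\left(\frac{M_h(v)}{1-e^{-v\tau}M_h(v)}\right)^{t/v}.$$

*Proof.* By (1), $Z^\circ$ is a maximum over $k_1,\dots,k_K\ge0$ with $\sum k_h<\ell$. Each term is a sum of $k_h+1$ service times from each link $h$, minus $\tau\sum k_h$. Bound $e^{vZ^\circ}$ by the sum of the exponentiated terms, take expectations, and sum the geometric series. Then use $\mathbb Ee^{tZ^\circ}\le(\mathbb Ee^{vZ^\circ})^{t/v}$. ∎

**Theorem 4.** *Suppose that $X_1,\dots,X_{K-1}$ are NBU. For $\sigma\ge0$ and $z=\sigma+d_s+c\tau$,*
$$\Pr(\Gamma>\sigma)\le1-\Pr(Z^e\le\sigma+d_s)\,\Pr(\overline Z\le z).\tag{5}$$
*The same holds with any $Z_u^+$ in place of $\overline Z$. Moreover, for every $t>0$ that makes all denominators positive,*
$$\Pr(\overline Z>z)\le e^{-tz}\,\mathbb Ee^{tZ^\circ}\prod_{h=1}^K\frac{(1-\rho_h)t}{t-\lambda(\mathbb E[M_h(t)^n]-1)}\prod_{h=1}^{K-1}\mathbb E\big[M_h(t)^{n^*-1}\big].\tag{6}$$

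*Proof.* Equation (2), Lemma 3 and Theorem 2 give (5). Markov's inequality with (3) and (4) gives (6). ∎

The cached stream is a path with $K=1$, for which (4) is exact, so (6) also covers $Z^e$. Averaging (5) over the scheduling probabilities of [1] bounds the SDTP of each video, for every stable cache placement and bandwidth split.

## VI. Evaluation

The comparisons in this section are analytical. They use the hypotheses of Theorem 4.

*Exact cases.* If $n\equiv1$, $\ell=1$ and the first $K-1$ links are exponential, both directions of Theorem 2 apply. Then $Z$ and $\overline Z$ have the same law, which recovers Reich's theorem.

*Decay rate and heavy traffic.* Equation (1) gives $Z\ge_{st}W_h$ and $Z\ge X_{1,h}$ for each $h$. Also, $Z^\circ$ and the $H_h$ are bounded by sums of boundedly many service times. Hence, for every $t>0$,
$$\mathbb Ee^{tZ}<\infty\iff\mathbb Ee^{t\overline Z}<\infty.$$
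Suppose further that second moments are finite and that one link has strictly the largest mean service time. As its load tends to one through an increase of $\lambda$, the same lower bound shows that $\mathbb EZ\to\infty$ while $\mathbb E\overline Z-\mathbb EZ$ stays bounded.

*Comparison with the union bound.* For $n\equiv1$ and $\ell=1$, summing over all paths in (1), as in moment generating function network calculus, gives
$$\mathbb Ee^{tZ}\le\prod_h\frac{M_h(t)(\lambda+t)}{t-\lambda(M_h(t)-1)}.$$
Our bound $\mathbb Ee^{t\overline Z}$ equals this one multiplied by $\prod_h\big[(1-\rho_h)t/(\lambda+t)\big]$. For two exponential links at load $0.9$, the multiplier is below $10^{-4}$ for every admissible $t$.

*Comparison with FastTrack.* The analysis in [1] measures both waiting times from the request instant and takes a maximum, whereas (4) adds them. Take single segments, no cached prefix, and two links of rate $\alpha$ with zero shift. The true transform is then $(\delta/(\delta-t))^2$, where $\delta=\alpha-\lambda$. The transform bound in Appendix B of [1] has only a simple pole at $\delta$, so it fails near $\delta$.

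*The batch correction.* The terms $H_h$ cannot be deleted from (4). Appendix E shows that $Z\le_{st}Z^\circ+W_1+W_2$ fails for the first segment of two-segment requests on two lightly loaded exponential links.

## VII. Conclusion

A link with shifted-exponential service and a positive shift does not have Poisson output. Even so, on a path of NBU links with Poisson requests, the product-form state never underestimates the lateness of a video. It yields an explicit SDTP bound and a family of lateness bounds that decreases to the exact law. The proofs use the independence of service times across links and the absence of cross traffic. We make no claim when either assumption is removed.

## Appendix A: Proof of Lemma 2

For $u>0$, let $N(u)$ count the segments requested before time $-u$ that are still at the link at time $0$. By stationarity, $N(u)$ and the workload at time $-u$ have the joint law of $(R(u),V)$.

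Scan the requests from the remote past. We have $N(s)>r$ exactly when some request, at a time $-u<-s$, takes this count from at most $r$ to more than $r$. There is at most one such request. The Mecke formula [20, Thm. 4.1] states that
$$\mathbb E\sum_{x\in\eta}f(x,\eta\setminus x)=\int\mathbb Ef(x,\eta)\,\mu(dx)$$
for $f\ge0$ and a Poisson process $\eta$ of intensity $\mu$. It gives
$$\Pr(D_r>s)=\Pr(N(s)>r)=\int_s^\infty g_r(u)\,du,$$
where $g_r(u)/\lambda$ is the probability that an independent request inserted at $-u$ makes the crossing.

If $N(u)\ge1$, all $n$ inserted segments are still present at time $0$. If $N(u)=0$, more than $r$ of them remain exactly when $n>r$ and the $(n-r)$-th has not left. Write $S_k$ for a sum of $k$ new service times. Then
$$g_r(u)/\lambda=\mathbb E[w(r-R(u));\ R(u)\ge1]+\Pr(n>r,\ V\le u<V+S_{n-r}).$$
Given $n>r$, we have $n-r\le_{st}n^*$. The last term is therefore at most $w(r)\Pr(V\le u<\Theta)$, with equality if $n\equiv1$. Finally, $V\le u$ means $R(u)=0$, while $R(u)\ge1$ implies $u<\Theta$. ∎

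## Appendix B: Proof of Theorem 1

By monotone convergence, we may assume that $y_k=\infty$ for all $k$ greater than some $m$.

**Step 1: a pathwise identity.** Define
$$p_r(s)=\Pr(s-A_i\le y_{r+i}\text{ for all }i\ge0),\qquad \kappa_r(s)=p_r(s)-\mathbf 1\{s\le y_r\}\,p_{r+1}(s).$$
The sequence $(s,s-A_0,s-A_1,\dots)$ dominates $(s-A_0,s-A_1,\dots)$ entry by entry, so $\kappa_r\ge0$. Also $\kappa_r=0$ for $r>m$.

Conditioning on the latest request of the copy gives
$$p_r(s)=\int_{-\infty}^s\lambda e^{-\lambda(s-x)}\,\mathbb E\Big[p_{r+n}(x)\prod_{k=r}^{r+n-1}\mathbf 1\{x\le y_k\}\Big]dx.$$
Thus $p_r$ is Lipschitz. Differentiating, and telescoping over the $n$ segments, we obtain for almost every $s$
$$p_r'(s)=-\lambda\sum_{i\ge0}w(i)\,\kappa_{r+i}(s)\prod_{k=r}^{r+i-1}\mathbf 1\{s\le y_k\}.\tag{7}$$

Put
$$B_r(s)=\mathbf 1\{T\le y_*\}\prod_{k=0}^{r-1}\mathbf 1\{\max(D_k,s)\le y_k\},\qquad\Phi(s)=B_{R(s)}(s)\,p_{R(s)}(s).$$
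Averaging over the copy shows that $P(s)=\mathbb E\Phi(\min(s,\Theta))$. At $s=D_r$, the count $R$ falls from $r+1$ to $r$, and $\Phi$ jumps by $\kappa_r(D_r)B_r(D_r)$. Between departures, (7) gives
$$\Phi'(s)=-\lambda\sum_r w(r-R(s))\,\kappa_r(s)B_r(s).$$
Every $D_r$ is less than $\Theta$. Hence, for finite $a<b$,
$$\begin{aligned}P(b)-P(a)=\sum_{r=0}^m\Big(&\mathbb E[\kappa_r(D_r)B_r(D_r);\ a<D_r\le b]\\&-\lambda\int_a^b\kappa_r(s)\,\mathbb E[w(r-R(s))B_r(s);\ s<\Theta]\,ds\Big).\end{aligned}\tag{8}$$
We show that each summand is nonpositive when $X$ is NBU. This suffices for (a), since $\Phi(\min(s,\Theta))$ is constant for $s<D_m$ and for $s\ge\Theta$, so bounded convergence covers $s=\pm\infty$.

**Step 2: restarting the link.** For $q\le r$, consider a link that holds $q$ segments at time $s$, none of which has begun service. They are followed by the requests in $(s,0)$, if $s<0$, and then by the probe. Let $\varphi_{q,r}(s)$ be the probability that exactly $r-q$ further segments arrive ahead of the probe, and that the $r$ segments and the probe meet the deadlines $y_{r-1},\dots,y_0,y_*$.

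Suppose that the real link holds $q'\le q$ earlier segments at time $s$ and has not started the probe. Given its history, any residual service time is stochastically at most $X$, by the NBU property. All unstarted service times are fresh. Place the $q-q'$ extra segments at the head of the restarted link, and use the same later requests. The links can then be coupled so that every common segment, including the probe, leaves the real link no later. The extra segments leave the restarted link after $s$. So whenever the event defining $\varphi_{q,r}(s)$ occurs, $B_r(s)=1$.

**Step 3: the case $b\le0$.** Let $Q(s)$ be the number of segments at the link. Crossings of $Q$ from at most $q$ to more than $q$ alternate with departures that leave $q$ segments behind. Poisson arrivals see time averages, so both have rate
$$\nu_q=\lambda\,\mathbb E\,w(q-Q).$$
After such a departure, the link evolves exactly as a restarted link. By Campbell's formula, the first term of the summand in (8) is
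$$\int_a^b\kappa_r(s)\sum_{q=0}^r\nu_q\,\varphi_{q,r}(s)\,ds.$$

In the second term, $s<\Theta$ always holds. If $r-q$ segments arrive in $(s,0)$, then $r-R(s)=q-Q(s)$. These arrivals are independent of the history at $s$, so Step 2 gives
$$\lambda\,\mathbb E[w(r-R(s))B_r(s)]\ge\lambda\sum_{q=0}^r\sum_{q'=0}^q w(q-q')\Pr(Q=q')\,\varphi_{q,r}(s)=\sum_{q=0}^r\nu_q\,\varphi_{q,r}(s).$$
The summand is therefore nonpositive.

**Step 4: the case $a\ge0$.** If $D_r>0$, the remaining $r$ segments and the probe are served without interruption, and their service times are independent of $D_r$. The first term of the summand is thus
$$\int_a^b\kappa_r(s)\,g_r(s)\,\varphi_{r,r}(s)\,ds.$$
By Lemma 2, it suffices to prove that, for $0\le q\le r$,
$$\mathbb E[B_r(s)\mid R(s)=q,\ s<\Theta]\ge\varphi_{r,r}(s)\tag{9}$$
whenever the conditioning event has positive probability.

For $q\ge1$, the condition $s<\Theta$ is automatic, and (9) follows from Step 2. For $q=0$, condition also on $V\le s$ and on $H$. The remaining condition is $X_*>x$, where $x=(s-V-H)^+$. We have $T-s\le X_*-x$, and the right side is conditionally stochastically at most $X$. Also $\max(D_k,s)=s$ for all $k$. This proves (9). Splitting a general interval at $0$ completes (a).

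**Step 5: parts (b) and (c).** If $n\equiv1$, then $w(i)=\mathbf 1\{i=0\}$, $H=0$, and Lemma 2 is an equality. No extra segments occur in Steps 3 and 4. The only inequality used compares a residual service time with a fresh one, and NWU reverses it. This proves (b).

For (c), take $m=0$, $y_0=0$ and $y_*=v>0$, and write $\overline F(x)=\Pr(X>x)$. For $s>0$ we have $\kappa_0(s)=e^{-\lambda s}$. Identity (8) does not use NBU, and for almost every $s\in(0,v)$ it gives
$$P'(s)=\lambda e^{-\lambda s}\big[\Pr(V\le s,\ T>v)-\Pr(V\le s<T)\,\overline F(v-s)\big].$$
Let $\lambda\to0$ along a sequence, so that $\Pr(V=0)\to1$. From $P'\le0$ we obtain $\overline F(v)\le\overline F(s)\overline F(v-s)$ for almost every $s\in(0,v)$. Given $a,b\ge0$ and $v>a+b$, choose such an $s$ in $(a,v-b)$. Then $\overline F(v)\le\overline F(a)\overline F(b)$. Letting $v\downarrow a+b$ proves that $X$ is NBU. ∎

## Appendix C: Proof of Theorem 2

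**Step 1: product form as a cut.** Cut the outputs of links $1,\dots,K-1$ at time $-u$, using independent copies, before passing them on. Up to time $-u$, each link then receives its own independent request stream. After that time, the links operate in series. This is the product-form start. Cutting at $-\infty$ gives the steady state.

**Step 2: monotonicity.** Fix a deadline event for the output of link $K$, and let $-\infty\le s<s'\le0$. Move the cuts from $s$ to $s'$ one at a time, in the order $h=1,\dots,K-1$.

When cut $h$ is moved, the input of link $h$ is a request stream before $s'$, followed by an independent finite list of arrivals. Condition on that list, on its service times at link $h$, and on all downstream service times and copies. By Lemma 1, our event is a deadline event for the output of link $h$.

The listed segments leave after $s'$, so neither cut affects them. By (1), their deadlines reduce to one deadline, possibly $-\infty$, on the last segment that arrived before $s'$. Theorem 1(a), with time origin $s'$ and $y_*=\infty$, shows that moving the cut cannot increase the probability of the event.

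Applied to $\{Z\le z\}$, this gives $Z\le_{st}Z^+_{u'}\le_{st}Z_u^+$. The event $\{C_{-k,K}\le0\}$ says that at most $k$ earlier segments are on the path at time $0$. Applying the argument to it, with $s=-\infty$ and $s'=0$, gives (b).

**Step 3: the independent sum.** Begin with all cuts at $0$, and put $\Delta_1=0$. We treat the links in order and maintain the following form for the input of link $h$. Tagged segment $g$ arrives at $\Delta_h+C^\circ_{g,h-1}$. The earlier segments form an independent request stream before $O_h=\Delta_h+C^\circ_{1,h-1}\ge0$. This holds for $h=1$.

For $h<K$, take $O_h$ as the time origin and the first tagged segment as the probe. Condition on the tagged arrival times, on $X_{g,h}$ for $g\ge2$, and on everything downstream. By (1), the deadlines of the other tagged segments reduce to a deadline on the probe. By Theorem 1(a), moving the cut from $-O_h$ to $\Theta$ cannot increase $\Pr(Z\le z)$.

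Let $V_h$ be the workload found by the probe, and put $\Delta_{h+1}=\Delta_h+V_h+H_h$. In the original time scale, the earlier segments now leave as an independent request stream before
$$O_h+V_h+X_{1,h}+H_h=\Delta_{h+1}+C^\circ_{1,h}.$$
Tagged segment $g$ leaves by time $\Delta_h+V_h+C^\circ_{g,h}$, because delaying all tagged arrivals by $V_h$ would make them find the link idle. Raise its departure time to $\Delta_{h+1}+C^\circ_{g,h}$. This cannot help to meet a deadline, and it restores the required form for link $h+1$.

At link $K$, the same bound on departure times shows that the lateness is at most $\Delta_K+V_K+Z^\circ$. Each $V_h$ has the law of $W_h$ and is computed from its own independent stream and service times. Thus the $V_h$, the $H_h$ and $Z^\circ$ are independent, and $Z_0^+\le_{st}\overline Z$.

If $n\equiv1$ and $\ell=1$, no departure time is raised and the final bound is an equality. Theorem 1(b) then reverses Steps 2 and 3 for NWU service.

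**Step 4: convergence.** Use the same service times, and the same requests after $-u$, in all systems. Equation (1) gives $Z_u^-\le Z_{u'}^-\le Z$.

Start at $-u$ either in product form or in steady state. Let $J_u$ count the segments that are present at $-u$ or arrive in $(-u,0)$. The initial population is finite and its law does not depend on $u$, so $J_u/u\to\lambda\mathbb En$ in probability.

Unrolling (1), each $C_{g,K}$ is the maximum of its empty-start value and of terms that begin with an initial segment. Each such term is at most $-u$ plus a sum of at most $K$ runs of consecutive service times, one run per link. The runs have indices in $(-J_u,\ell]$ and total length at most $J_u+\ell+K$. By the strong law of large numbers, all these terms are at most
$$-u+J_u\max_h\mathbb EX_h+o(J_u).$$
This tends to $-\infty$ in probability, because $\max_h\rho_h<1$. The empty-start values are positive. Hence $\Pr(Z_u^+\ne Z_u^-)\to0$ and $\Pr(Z\ne Z_u^-)\to0$. ∎

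## Appendix D: Proof of Theorem 3

The case $K=1$ is trivial. Let $K\ge2$, let $I$ be NWU, and let $X=X_1$ be NBU. In this appendix, $D_0>D_1>\cdots$ are the departure times from link 1 of the tagged request and its predecessors. Let $T$ have the law of $D_0$. Let $A_k$ be the partial sums of new independent gaps, with $A_0=0$. We claim that, for all deadlines,
$$\Pr(D_k\le y_k,\ 0\le k\le m)\ge\Pr(T-A_k\le y_k,\ 0\le k\le m).\tag{10}$$
Let $m\to\infty$ and apply Lemma 1. The claim then bounds $Z$ stochastically by $T$ plus an independent sojourn time through links $2,\dots,K$ with renewal input. Induction on $K$ finishes the proof.

We prove (10) by induction on $m$. It is an equality for $m=0$. Let $I$ be the gap before the tagged request and $X$ its service time. The sequence $(D_{k+1}+I)_{k\ge0}$ has the law of $D$ and is independent of $(I,X)$. Moreover, $D_0=D_1^++X$.

Take $T$, $I$, $X$ and $(A_k)$ independent, and put $U=T-I$ and $\xi=\min_{1\le k\le m}(y_k+A_{k-1})$. The induction hypothesis, applied given $(I,X)$, bounds the left side of (10) below by $\Pr(U\le\xi,\ U^++X\le y_0)$. The right side equals $\Pr(U\le\xi,\ T\le y_0)$. It therefore suffices to prove $\alpha\le\beta$, where
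$$\alpha(u,v)=\Pr(U\le u,\ U^++X>v),\qquad\beta(u,v)=\Pr(U\le u,\ T>v).$$

Both $U^++X$ and $T$ are at least $U$, and they have the same law by stationarity. Hence $\alpha=\beta$ for $u\ge v$, and
$$\gamma(z):=\alpha(z,z)=\beta(z,z)=\Pr(U\le z)-\Pr(T\le z).$$
Now let $u<v$. If $\gamma$ vanishes somewhere on $[u,v]$, then $\alpha(u,v)=\beta(u,v)=0$. Assume that it does not.

Since $X$ has a density, $T$ and $U$ have densities $f_T$ and $f_U$. Let $\overline F$ and $\overline G$ be the tails of $X$ and $I$. For $u\le z\le v$, the aging assumptions give
$$\alpha(z,v)=\int_{-\infty}^zf_U(x)\,\overline F(v-x^+)\,dx\le\overline F(v-z^+)\,\gamma(z),$$
$$\beta(u,z)=\int_z^\infty f_T(x)\,\overline G(x-u)\,dx\ge\overline G(z-u)\,\gamma(z).$$
The function $\psi(z)=\alpha(z,v)\beta(u,z)/\gamma(z)$ is absolutely continuous on $[u,v]$. Using $\gamma'=f_U-f_T$, we find that almost everywhere
$$\gamma^2\psi'=f_U\,\beta(u,z)\big[\overline F(v-z^+)\gamma-\alpha(z,v)\big]+f_T\,\alpha(z,v)\big[\beta(u,z)-\overline G(z-u)\gamma\big]\ge0.$$
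Thus $\alpha(u,v)=\psi(u)\le\psi(v)=\beta(u,v)$. Exchanging the aging classes reverses the signs of both brackets, and with them (10) and the conclusion. ∎

## Appendix E: The Batch Correction Cannot Be Dropped

Let $K=2$, $n\equiv2$ and $\ell=1$, with unit exponential service. Consider the two segments of the previous request and the tagged segment. There are three monotone paths through their $3\times2$ array of service times, and each has an Erlang-4 weight. Let $L$ be the largest weight.

The minimum of any two weights is a sum of at most three shared exponentials and an independent variable with a finite exponential moment of order $3/2$. Its tail is therefore $O(x^2e^{-x})$. By inclusion–exclusion, $\Pr(L>x)\sim x^3e^{-x}/2$. Also $\mathbb E[(L-x)^+;Z^\circ>x]=O(xe^{-x})$, since $L$ is at most $Z^\circ$ plus four independent exponentials. Consequently,
$$a(x):=\mathbb E[(L-x)^+;\ Z^\circ\le x]\sim x^3e^{-x}/2.$$
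We have $Z\ge\max(Z^\circ,L-I)$, where the gap $I$ is independent and exponential with rate $\lambda$. For fixed $x$ and $\lambda\to0$, this gives
$$\Pr(Z>x)\ge\Pr(Z^\circ>x)+\lambda a(x)+O(\lambda^2).$$

Let $S_k$ denote an Erlang-$k$ variable. The Pollaczek–Khinchine formula gives $\Pr(W_1+W_2>y)=2\lambda\,\mathbb E(S_2-y)^++O(\lambda^2)$, uniformly in $y\ge0$. Therefore
$$\Pr(Z^\circ+W_1+W_2>x)\le\Pr(Z^\circ>x)+2\lambda\,\mathbb E(S_4-x)^++O(\lambda^2).$$
Since $2\,\mathbb E(S_4-x)^+\sim x^3e^{-x}/3$, choosing $x$ large and then $\lambda$ small gives $\Pr(Z>x)>\Pr(Z^\circ+W_1+W_2>x)$. ∎
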